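# ORDER STABILITY WITHOUT COVERAGE: EFFECTIVE SWAP DEPTH AND ADAPTIVE DECODERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two decoding orders of a masked generator that are joined by $D$ layers of adjacent swaps are known to satisfy $\mathrm{TV}^2\le 15DE$. The energy $E$ averages local Hellinger defects over the contexts generated by each intermediate order. We show that those contexts need not be covered. Given any reference law, we discount a context by $\psi(t)$, where $t$ is the fraction of its probability that the reference law covers. When the reference is the initial law, the best factor relating $\mathrm{TV}^2$ to the discounted energy is, up to universal constants, the effective depth $\sum_{r=1}^D1/\psi(r/D)$. Linear growth in depth therefore survives exactly when $\int_0^1dt/\psi(t)$ is finite. Drawing only a fraction $\lambda$ of the contexts from the intermediate orders costs a factor of order $1+\log\min\{D,1/\lambda\}$, where the earlier coverage bound pays $1/\lambda$. Without any discount we obtain $\mathrm{TV}^2\le8DE$. We also join any two deterministic content-adaptive decoders by at most $2\Delta-1$ layers, where $\Delta$ is their largest difference in reveal time. As a result, swap tests on data contexts alone transfer accuracy from one adaptive decoder to another.

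## 1 INTRODUCTION

The output law of a masked generator can depend on the order in which positions are filled. Kim (2026) traces this dependence to the defects of adjacent swaps. Anonymous (2026) makes the connection quantitative: a route with $D$ swap layers and energy $E$ has endpoints with $\mathrm{TV}^2\le15DE$, and the factor $D$ is necessary.

That paper points out two restrictions of its theorem. Each layer must be averaged under its own source law, so an audit on data needs a coverage assumption. Adaptive decoders are treated only when they share a rule for choosing blocks. This leaves a question: *what remains of the depth law when defects are measured under one law and the decoders are arbitrary?*

**Missing coverage costs a logarithm.** Our main result allows contexts to be discounted wherever a reference law $\nu$ gives them less mass than the source law does (Theorem 2). The undiscounted case contains the earlier theorem, with $8$ in place of $15$. With $\nu$ equal to the initial law, the factor multiplying the energy changes as follows.

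| Law of the audited contexts | Anonymous (2026) | This paper |
|---|---|---|
| Source law of each layer | $15D$ | $8D$ |
| Source law with probability $\lambda$, otherwise $\nu$ | $15D/\lambda$ | $\Theta\big(D(1+\log\min\{D,1/\lambda\})\big)$ |
| $\nu$ alone | requires coverage | $\Theta\big(D(1+\log D)\big)$ |

Binary tables with fixed orders attain our bound, up to a universal constant, for every depth and every discount (Theorem 3).

**Every pair of adaptive decoders has a shallow route.** We run two policies side by side and vary the head start of one over the other. Each unit of head start is one swap layer (Theorem 5). The depth law thus applies to any two deterministic policies.

**Accuracy transfers through data contexts.** The reference law is arbitrary and may be the data law. If one decoder is close to the data, then so is any other decoder whose disagreements with it have small swap energy on data contexts. The resulting certificate needs no intermediate rollouts, no coverage parameters and no marginalization (Corollary 6).

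**Relation to earlier work.** The model, the local energy, the audit score and the block form of a layer come from Anonymous (2026). That paper's depth bound rests on one-sided Hellinger subadditivity, and the constant of Foster et al. (2024, Lemma D.2) would turn its $15$ into $14$. Related inequalities go back to Kabanov et al. (1986) and Jayram (2009). These inequalities weight local errors using the laws being compared, whereas our one-layer inequality uses a third law. We measure distance by the one-sided divergence of Marton (1996) and Samson (2000). Xu and Bouyarmane (2026) compare adaptive policies by adding up two-token order effects. For fixed permutations, the bound of $2\Delta-1$ layers is due to Panova (2012), Albert et al. (2011), and Ezerman and Samson (2010). On each output vector our route is Panova's; our addition is that its intermediate orders never look at unrevealed values.

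## 2 A DISCOUNTED LOCAL ENERGY

There are $n$ coordinates with finite alphabets. A context $h=(S,x_S)$ records a revealed set and its values, and $P(h)$ denotes $P(X_S=x_S)$. A *table* gives a strictly positive probability vector $q_i(\cdot\mid h)$ for each context and each $i\notin S$. A *policy* $\mathcal A$ chooses the next coordinate as a deterministic function of the previous reveals. Sampling each chosen coordinate from the table gives the output law $P_{\mathcal A}$. Fixed orders are special policies.

Write $H^2(P,Q)=\frac12\sum(\sqrt P-\sqrt Q)^2$. For distinct $i,j\notin S$, put

$$
\begin{gathered}
A(a,b)=q_i(a\mid h)\,q_j(b\mid h,i=a),\qquad B(a,b)=q_j(b\mid h)\,q_i(a\mid h,j=b),\\
e_{ij}(h)=H^2(A,B).
\end{gathered}\tag{1}
$$

**Layers and routes.** A *layer* is a rule that uses the completed blocks and their values to choose the next block. A block is one unrevealed coordinate or an ordered pair $(i,j)$ of them. The layer's source policy reveals each pair as $i,j$, and its target policy reveals it as $j,i$. If the rule ignores values, the layer reverses disjoint adjacent pairs of a permutation. A layer that never chooses a pair is *empty*.

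A *route* of depth $D\ge1$ is a sequence of $D$ layers in which each target policy is the next source policy. Its output laws are $P_0,\dots,P_D$. Let $\mathcal H_\ell$ be the set of contexts at which layer $\ell$ chooses a pair, and let $e_\ell(h)$ be the energy (1) of that pair.

**Discounts.** A *discount* is a nondecreasing function $\psi:[0,1]\to[0,1]$ such that $\psi(1)=1$ and $\psi(t)/t$ is nonincreasing on $(0,1]$. It satisfies $t\le\psi(t)\le1$ and is continuous on $(0,1]$. Let $\nu$ be any law on complete vectors; zeros are allowed. Define

$$
E_\ell^\psi=\sum_{h\in\mathcal H_\ell}P_{\ell-1}(h)\,
\psi\!\left(\min\Big\{1,\frac{\nu(h)}{P_{\ell-1}(h)}\Big\}\right)e_\ell(h),
\qquad E^\psi=\sum_{\ell=1}^DE^\psi_\ell .\tag{2}
$$

The choice $\psi\equiv1$ gives the source-weighted energy $E$ of Anonymous (2026), and $E^\psi\le E$ for every discount. The choice $\psi(t)=t$ gives the weight $\min\{\nu(h),P_{\ell-1}(h)\}$, which is at most $\nu(h)$.

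**Distance to the reference.** For a positive law $Q$, let

$$
d_\nu(Q)=\Big(\mathbb E_Q\big(1-\nu/Q\big)_+^2\Big)^{1/2}.
$$

Then

$$
\mathrm{TV}(\nu,Q)^2\le d_\nu(Q)^2\le\min\{\mathrm{TV}(\nu,Q),\ 2D_{\rm KL}(\nu\|Q)\}.\tag{3}
$$

The comparisons with TV follow from $\mathrm{TV}(\nu,Q)=\mathbb E_Q(1-\nu/Q)_+$. The comparison with KL follows from $(1-s)_+^2\le2(s\log s-s+1)$.

## 3 EFFECTIVE DEPTH CONTROLS DISCOUNTED ENERGY

Associate with a discount the two quantities

$$
I_\psi=\int_0^1\frac{dt}{\psi(t)},\qquad D_\psi=\sum_{r=1}^D\frac1{\psi(r/D)}.
$$

We call $D_\psi$ the *effective depth*. Monotonicity and $t\le\psi(t)\le1$ give

$$
D\le D_\psi\le D\min\{I_\psi,\ 1+\log D\}.\tag{4}
$$

The main tool is a one-layer inequality, proved in Section A.

**Lemma 1** (One layer against an arbitrary reference)**.** *Let $0\le\delta<1$, and suppose $I=\int_0^1ds/\psi(\max\{s,\delta\})$ is finite. Then every layer satisfies*

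$$
d_\nu(P_\ell)\le\frac{d_\nu(P_{\ell-1})}{1-\delta}+\sqrt{8I\,E_\ell^\psi}.\tag{5}
$$

**Theorem 2** (Stability without coverage)**.** *For every table, route, reference law $\nu$ and discount $\psi$,*

$$
d_\nu(P_D)\le2\,d_\nu(P_0)+8\sqrt{\frac{D_\psi}{D}}\sum_{\ell=1}^D\sqrt{E_\ell^\psi}.\tag{6}
$$

*If $I_\psi<\infty$, then also*

$$
d_\nu(P_D)\le d_\nu(P_0)+\sqrt{8I_\psi}\sum_{\ell=1}^D\sqrt{E_\ell^\psi}.\tag{7}
$$

*In particular, for $\nu=P_0$,*

$$
\mathrm{TV}^2(P_0,P_D)\le\min\{8I_\psi D,\ 64D_\psi\}\,E^\psi.\tag{8}
$$

*Proof.* Summing (5) with $\delta=0$ gives (7).

For (6), take $\delta=1/(2D)$. If $s\in[(r-1)/D,r/D]$, then $\max\{s,\delta\}\ge r/(2D)$. Also $\psi(r/(2D))\ge\psi(r/D)/2$. Hence $I\le2D_\psi/D$. Iterate (5) and use $(1-\delta)^{-D}\le2$.

Finally, (8) follows from (3) and Cauchy–Schwarz over the layers. □

With $\psi\equiv1$, the theorem gives $\mathrm{TV}\le\sqrt8\sum_\ell\sqrt{E_\ell}$ and $\mathrm{TV}^2\le8DE$. In this case the constant $8$ in (7) is optimal at every depth. With $\psi(t)=\sqrt t$, it gives $\mathrm{TV}^2\le16DE^\psi$, and this bound can tend to zero on routes where $DE$ tends to infinity. Section C verifies both statements.

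The next result shows that no smaller order than $D_\psi$ is possible, whatever the discount.

**Theorem 3** (Effective depth is necessary)**.** *For every $D\ge1$ and every discount $\psi$, there are a positive binary table and a depth-$D$ route of fixed orders such that, with $\nu=P_0$,*

$$
\mathrm{TV}(P_0,P_D)\ge\frac1{12},\qquad E^\psi\le\frac{2100}{D_\psi}.\tag{9}
$$

*Moreover, $P_0\le2P_\ell$ pointwise for every $\ell$.*

**How the construction works.** The laws are concentrated on the zero vector and the unit vectors, and the route reverses the order. Selected layers move mass from unit vectors to the zero vector. Near the end of the order, the context consisting only of zeros is rare under $P_0$ but common under the current law. Transfers made there are cheap in the discounted energy. A transfer at distance $r$ from the end is given size proportional to $1/\psi(r/N)$, where $N\asymp D$. The reversal keeps bringing new coordinates near the end, so none runs out of mass. Section B gives the proof.

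Together, the two theorems determine the price of auditing under the initial law. For $0\le\lambda\le1$, define

$$
E^{(\lambda)}=\sum_\ell\sum_{h\in\mathcal H_\ell}\big[(1-\lambda)P_0(h)+\lambda P_{\ell-1}(h)\big]e_\ell(h).
$$

**Corollary 4** (Integral test and mixture price)**.** *Take $\nu=P_0$.*

*(a) A bound $\mathrm{TV}^2(P_0,P_D)\le C\,DE^\psi$ holds with one finite $C$ for all tables, routes and depths if and only if $I_\psi<\infty$.*

*(b) The least $C$ such that $\mathrm{TV}^2(P_0,P_D)\le C\,DE^{(\lambda)}$ for all tables and depth-$D$ routes is*

$$
\Theta\big(1+\log\min\{D,1/\lambda\}\big),
$$

*with universal implied constants and $1/0=\infty$. For $0<\lambda<1$, it is at most $8\log(1/\lambda)/(1-\lambda)$.*

*Proof.* We have $\int_{1/D}^1dt/\psi(t)\le D_\psi/D\le I_\psi$, so (a) follows from (8) and (9).

For (b), take $\psi(t)=\lambda+(1-\lambda)t$. Always $E^\psi\le E^{(\lambda)}$. On the route of Theorem 3, the inequality $P_0\le2P_{\ell-1}$ gives $E^{(\lambda)}\le2E^\psi$. The least $C$ therefore has order $D_\psi/D$.

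Put $a=\max\{1,\lambda D\}$. Since $\max\{\lambda,t\}\le\psi(t)\le2\max\{\lambda,t\}$, the ratio $D_\psi/D$ is within a factor two of $\sum_{r=1}^D1/\max\{a,r\}$. That sum is within a factor two of

$$
\int_0^D\frac{ds}{\max\{a,s\}}=1+\log\min\{D,1/\lambda\}.
$$

The last assertion follows from (8), because $I_\psi=\log(1/\lambda)/(1-\lambda)$. □

## 4 ADAPTIVE DECODERS AND DATA AUDITS

### 4.1 ANY TWO POLICIES ARE JOINED BY A SHALLOW ROUTE

Replay policies $\mathcal A$ and $\mathcal B$ on a complete vector $x$, answering each request with the corresponding entry of $x$. Let $a_x(i)$ and $b_x(i)$ be the times at which they reveal $i$. Their *displacement* is

$$
\Delta=\max_{x,i}|a_x(i)-b_x(i)|\le n-1.
$$

Call $(i,j)$ *discordant* at $x$ if $a_x(i)<a_x(j)$ and $b_x(j)<b_x(i)$. For such a pair, let $h_{ij}(x)$ be the restriction of $x$ to

$$
\{k:a_x(k)<a_x(i)\}\ \cup\ \{k:b_x(k)<b_x(j)\}.\tag{10}
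$$

Define the replay energy

$$
\mathcal E_\nu(\mathcal A,\mathcal B)=\mathbb E_{X\sim\nu}\sum_{(i,j)\text{ discordant at }X}e_{ij}\big(h_{ij}(X)\big).
$$

**Theorem 5** (Depth law for arbitrary policies)**.** *Any two policies with displacement $\Delta\ge1$ are joined by a route of depth $D=2\Delta-1$. On each $x$, this route swaps exactly the discordant pairs, each once and in the context $h_{ij}(x)$. Consequently, for every law $\nu$,*

$$
\mathrm{TV}(\nu,P_{\mathcal B})\le d_\nu(P_{\mathcal B})\le2\,d_\nu(P_{\mathcal A})+8\sqrt{D(1+\log D)\,\mathcal E_\nu(\mathcal A,\mathcal B)}.\tag{11}
$$

*Proof.* For an integer $s$, define a policy $\mathcal C_s$ by simulating both policies. As $t$ increases through the integers, run step $t$ of $\mathcal A$ and then step $t+s$ of $\mathcal B$. Steps with index outside $\{1,\dots,n\}$ do nothing. A request for a coordinate already revealed is answered with its recorded value. Each simulated policy sees only the answers to its own requests. Then $\mathcal C_s=\mathcal A$ for $s\le-n$, and $\mathcal C_s=\mathcal B$ for $s\ge n$.

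Group step $t$ of $\mathcal A$ and step $t+s$ of $\mathcal B$ into round $t$. The policy $\mathcal C_{s+1}$ runs the same rounds with the two steps of each round exchanged. Both requests of a round are determined by values revealed in earlier rounds. Discard the rounds that reveal nothing new. Every other round reveals one or two new coordinates, so these rounds are the blocks of a layer from $\mathcal C_s$ to $\mathcal C_{s+1}$. We call $s$ its *offset*.

Fix $x$. A round with requests $i,j$ reveals two new coordinates exactly when $a_x(j)>a_x(i)$ and $b_x(i)>b_x(j)$. The set revealed before that round is (10). Thus each discordant pair is swapped once, at offset $s=b_x(j)-a_x(i)$, and no other pair is swapped. Since

$$
-\Delta\le b_x(j)-a_x(j)<s<b_x(i)-a_x(i)\le\Delta,
$$

all layers with $|s|\ge\Delta$ are empty. The remaining $2\Delta-1$ layers form the route.

For $\psi(t)=t$, the weights in (2) are at most $\nu(h)$, so $E^\psi\le\mathcal E_\nu(\mathcal A,\mathcal B)$. Now apply (3), (4), (6) and Cauchy–Schwarz. □

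A layer changes each reveal time by at most one, so every route between the two policies has depth at least $\Delta$. The logarithm in (11) is also necessary. Apart from at most five empty layers, the route of Theorem 3 is the one just constructed, and on it $\mathcal E_{P_0}\le2E^\psi$ for $\psi(t)=t$.

For example, suppose a decoder fills consecutive blocks of length $L\ge2$ and uses any deterministic confidence rule within each block. Its displacement from left-to-right decoding is less than $L$. Hence $D\le2L-3$, whatever the sequence length.

### 4.2 A CERTIFICATE FROM DATA CONTEXTS

Fix the table and the two policies before sampling. Let $m\ge1$ bound the number of discordant pairs at every $x$; one may take $m=D\lfloor n/2\rfloor$.

An audit draw samples $X\sim\nu$, replays both policies, and counts the number $K$ of discordant pairs. If $K=0$, it returns $Y=0$. Otherwise it picks one discordant pair uniformly and forms the kernels (1) at $h_{ij}(X)$. It samples two values from $(A+B)/2$ and, at those values, returns

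$$
Y=\frac Km\cdot\frac{(\sqrt A-\sqrt B)^2}{A+B}\in[0,1].
$$

**Corollary 6** (Finite-sample accuracy transfer)**.** *Let $\bar Y$ be the mean of $M$ independent audit draws, and let $0<\eta<1$. With probability at least $1-\eta$,*

$$
\mathrm{TV}(\nu,P_{\mathcal B})\le2\,d_\nu(P_{\mathcal A})+8\sqrt{2mD(1+\log D)\Big(\bar Y+\frac{\log(1/\eta)}M\Big)}.\tag{12}
$$

*Proof.* Averaging over the two sampled values and then over the pair gives $m\,\mathbb EY=\mathcal E_\nu(\mathcal A,\mathcal B)$. Since $2^{-Y}\le1-Y/2$, the variable $\exp(M\,\mathbb EY/2)\,2^{-M\bar Y}$ has mean at most one. By Markov's inequality, $\mathbb EY\le2\bar Y+2\log(1/\eta)/M$ with probability at least $1-\eta$. Substitute this into (11). □

For $\nu=P_{\mathcal A}$, the first term of (12) vanishes. For a data law, (3) bounds it in terms of the excess log loss $D_{\rm KL}(\nu\|P_{\mathcal A})$ of the first decoder.

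## 5 DISCUSSION AND LIMITATIONS

Theorems 2 and 3 identify the order of the best stability factor for every depth and discount. Their universal constants are far apart. The constant $8$ is optimal for $d_\nu$ in the undiscounted case, and we do not claim that it is optimal for total variation.

Only the contexts are drawn from the reference law. The two swapped values must still be drawn from the model, as Section C shows. For a data reference, the term $d_\nu(P_0)$ cannot be dropped, since a compatible table has zero energy however inaccurate it is. The results concern deterministic policies that reveal one token at a time, and do not address parallel draws or remasking.

# A The one-layer inequality

We telescope a value function and sum its conditional variances, a familiar device in reinforcement learning (Azar et al., 2013). Two further ingredients are needed. A bounded transform of the likelihood ratio makes each increment controllable by Hellinger energy. A variance inequality then shows that poorly covered contexts carry little of the value function's variance.

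## A.1 Two elementary estimates

Let $\phi(z)=z$ for $0<z\le1$ and $\phi(z)=2-1/z$ for $z\ge1$. This function is continuously differentiable.

**Lemma 7** (Increments of $\phi$)**.** *For $z,r>0$, the difference $\xi=\phi(z)-\phi(zr^2)$ satisfies*

$$
|\xi|\le2|r-1|,\qquad \xi\le z\phi'(z)(1-r^2)+4(r-1)^2.
$$

*Proof.* Put $s=zr^2$ and $G=\xi-z\phi'(z)(1-r^2)$. There are four cases.

*Case $z,s\le1$.* Here $G=0$ and $|\xi|=(z+\sqrt{zs})|r-1|\le2|r-1|$.

*Case $z,s\ge1$.* Here $|\xi|=|1-r^2|/s$ and $G=(1-r^2)^2/s$. Since $s\ge\max\{1,r^2\}$, we have $1+r\le2s$ and $(1+r)^2\le4s$. Both claims follow.

*Case $z<1<s$.* Here $1<\sqrt s\le r$. By the arithmetic–geometric mean inequality, $|\xi|=2-z-1/s\le2-2/r\le2(r-1)$. Also

$$
G=(\sqrt s-1/\sqrt s)^2\le(r-1/r)^2\le4(r-1)^2.
$$

*Case $s<1<z$.* Here $r<1$ and $|\xi|=2-1/z-zr^2\le2-2r$. Also

$$
G=2-\frac{2-r^2}{z}-zr^2\le2-2r\sqrt{2-r^2}=\big(\sqrt{2-r^2}-r\big)^2\le4(1-r)^2,
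$$

because $r\le\sqrt{2-r^2}\le2-r$. □

**Lemma 8** (Variance bound)**.** *Let $u\in[0,1]$ and $g$ be random variables with $|g-u|\le u(1-u)$. Then*

$$
\operatorname{Var}g\le4\,\mathbb Eu\;\mathbb E(1-u)^2.
$$

*Proof.* Put $y=1-u$. Since $\mathbb Ey^2\le\mathbb Ey$,

$$
\operatorname{Var}u=\mathbb Ey^2-(\mathbb Ey)^2\le(1-\mathbb Ey)\,\mathbb Ey^2=\mathbb Eu\;\mathbb Ey^2.
$$

The variable $y^2$ is a decreasing function of $u$. Chebyshev's association inequality therefore gives

$$
\mathbb E(g-u)^2\le\mathbb E[uy^2]\le\mathbb Eu\;\mathbb Ey^2.
$$

Add the two bounds on standard deviations. □

## A.2 Proof of Lemma 1

Write $Q=P_{\ell-1}$ and $Q'=P_\ell$. All expectations below are under $Q$.

The layer defines a finite tree. Its nodes are the contexts reached between blocks, and its leaves are the complete vectors. The leaves below $h$ are exactly the vectors that agree with $h$. At a pair node, the transition laws of $Q$ and $Q'$ are the kernels (1). At a singleton node, they coincide. Let $e(h)$ be their squared Hellinger distance, and put

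$$
Z(h)=\frac{Q'(h)}{Q(h)},\qquad t(h)=\min\Big\{1,\frac{\nu(h)}{Q(h)}\Big\}.
$$

Then $E_\ell^\psi=\sum_hQ(h)\psi(t(h))e(h)$. Sums over $h$ range over internal nodes.

**Step 1: truncation.** Call a node *dead* if it or one of its ancestors has $t\le\delta$, and *live* otherwise. Set $u(x)=t(x)$ on live leaves and $u(x)=0$ on dead leaves. Since $u\le\min\{1,\nu/Q\}$,

$$
\mathbb E[u\mid h]\le t(h)\quad\text{at every node.}\tag{13}
$$

Let $b=(\mathbb E(1-u)^2)^{1/2}$. On live leaves, $1-u=(1-\nu/Q)_+$. The topmost dead nodes partition the other leaves. At each such node, Jensen's inequality gives $\mathbb E[(1-\nu/Q)_+^2\mid h]\ge(1-\delta)^2$. Hence

$$
b\le\frac{d_\nu(Q)}{1-\delta}.\tag{14}
$$

**Step 2: a pointwise inequality.** On leaves, define $g=u^2$ if $Z>1$ and $g=2u-u^2$ if $Z\le1$. Thus $|g-u|=u(1-u)$. We claim that

$$
\frac{(Z-u)_+^2}{Z}\le(1-u)^2+(Z-1)+g\,(1-\phi(Z)).
$$

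For $Z>1$, both sides equal $Z-2u+u^2/Z$. For $Z\le1$, the right side equals $Z(1-u)^2$, which is at least $Z(1-u/Z)_+^2$. This proves the claim. Using $u\le\nu/Q$ and $\mathbb EZ=1$, we obtain

$$
d_\nu(Q')^2=\mathbb E\frac{(Z-\nu/Q)_+^2}{Z}\le b^2+\mathbb E\big[g(1-\phi(Z))\big].\tag{15}
$$

**Step 3: telescoping.** Let $V(h)=\mathbb E[g\mid h]\ge0$. For a random child $c$ of $h$, put

$$
\sigma(h)^2=\operatorname{Var}(V(c)\mid h),\qquad r=\sqrt{Z(c)/Z(h)},\qquad \xi=\phi(Z(h))-\phi(Z(c)).
$$

Then $\mathbb E[r^2\mid h]=1$ and $\mathbb E[(r-1)^2\mid h]=2e(h)$. Lemma 7 gives

$$
\mathbb E[\xi^2\mid h]\le8e(h),\qquad \mathbb E[\xi\mid h]\le8e(h).
$$

The function $V(1-\phi(Z))$ vanishes at the root. Since $V$ is a martingale, the expected increment of this function at $h$ is

$$
\mathbb E[V(c)\xi\mid h]=\mathbb E[(V(c)-V(h))\xi\mid h]+V(h)\,\mathbb E[\xi\mid h].
$$

Apply Cauchy–Schwarz to the first term and sum over the tree:

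$$
\mathbb E\big[g(1-\phi(Z))\big]\le\sum_{h\text{ live}}Q(h)\Big[\sigma(h)\sqrt{8e(h)}+8V(h)e(h)\Big].\tag{16}
$$

Dead nodes do not contribute, because $g$ vanishes below them.

**Step 4: variance at poorly covered nodes.** Fix $a\in[0,1]$, and let $\mathcal T_a$ be the set of topmost nodes with $t\le a$. Their subtrees are disjoint and contain every node with $t\le a$. The law of total variance, Lemma 8 and (13) give

$$
\sum_{h:\,t(h)\le a}Q(h)\sigma(h)^2\le\sum_{v\in\mathcal T_a}Q(v)\operatorname{Var}(g\mid v)\le4a\,b^2.\tag{17}
$$

Let $k(s)=1/\psi(\max\{s,\delta\})$ on $(0,1]$. This function is nonincreasing. For $y>0$, let $a_y$ be the length of the interval $\{s:k(s)>y\}$, so that $\int_0^\infty a_y\,dy=I$. A live node has $t(h)>\delta$, and $k(t(h))>y$ implies $t(h)\le a_y$. Integrating (17) over $y$ therefore yields

$$
\sum_{h\text{ live}}\frac{Q(h)\sigma(h)^2}{\psi(t(h))}\le4b^2\int_0^\infty a_y\,dy=4b^2I.\tag{18}
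$$

**Step 5: the drift term.** Let $h$ be live and write $t=t(h)$. Since $g\le2u-u^2$, Jensen's inequality and (13) give $V(h)\le2t-t^2$. The ratio $\psi(t)/\psi(\max\{s,\delta\})$ is at least $1$ for $s\le t$ and at least $t$ for $s>t$. Integrating it over $s$ gives

$$
I\psi(t)\ge t+t(1-t)\ge V(h).\tag{19}
$$

Bound the first sum in (16) by Cauchy–Schwarz and (18), and the second by (19). Then (15) becomes

$$
d_\nu(Q')^2\le b^2+2b\sqrt{8IE_\ell^\psi}+8IE_\ell^\psi=\Big(b+\sqrt{8IE_\ell^\psi}\Big)^2.
$$

Together with (14), this proves (5). □

# B A matching construction for every discount

We prove Theorem 3. Put $N=\lceil D/6\rceil$ and $n=3N-1$. For $1\le r\le N$, define

$$
N_\psi=\sum_{v=1}^N\frac1{\psi(v/N)},\qquad
\alpha_r=\frac1{N_\psi\,\psi(r/N)},\qquad
\beta_r=\sum_{v=r+1}^N\alpha_v.
$$

Then $\sum_r\alpha_r=1$. From $t\le\psi(t)\le1$ we get

$$
N_\psi\ge N,\qquad\beta_r\le\frac N{N_\psi}\log\frac Nr.\tag{20}
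$$

## B.1 The route

Take the route of Theorem 5 from $(1,\dots,n)$ to $(n,\dots,1)$. It consists of fixed orders and has $2n-3=6N-5$ layers. Append at most five empty layers to reach depth $D$. Each pair $i<j$ is swapped once, at offset $n+1-i-j$. The revealed set at that swap is the complement of the interval $[i,j]$.

For $1\le k,r\le N$, let

$$
W_{k,r}=[\,2N-k+1-r,\ 2N-k+r\,]\subseteq\{1,\dots,n\}.
$$

Call the layer with offset $2k-N-1$ the *$k$th active layer*. For every $r\le N$, it swaps the two endpoints of $W_{k,r}$, with the complement of $W_{k,r}$ revealed. In particular, every coordinate of $W_{k,N}$ is swapped in this layer, and all other coordinates precede $W_{k,N}$.

## B.2 The laws and the table

Define masses $m_k$ on the zero vector $\mathbf 0$ and the unit vectors $\mathbf u_1,\dots,\mathbf u_n$. Start with $m_0\equiv1$, of total mass $3N$. At step $k=1,\dots,N$, put $\gamma_k=k/(2N)$. For each $r$ and each endpoint $i$ of $W_{k,r}$, move mass $\gamma_k\alpha_r/2$ from $\mathbf u_i$ to $\mathbf 0$.

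For fixed $r$, a coordinate is an endpoint of $W_{k,r}$ for at most two values of $k$. Since $\gamma_k\le1/2$,

$$
\tfrac12\le m_k(\mathbf u_i)\le1,\qquad m_k(\mathbf 0)=1+\frac{k(k+1)}{4N}.\tag{21}
$$

Let $\mu_k=m_k/(3N)$. Then

$$
\mathrm{TV}(\mu_0,\mu_N)=\frac{N+1}{12N}>\frac1{12}.\tag{22}
$$

To obtain positive laws, set $\mu_k^\varepsilon=(1-\varepsilon)\mu_k+\varepsilon\,\mathrm{Unif}(\{0,1\}^n)$. By (21), $\mu_0^\varepsilon\le2\mu_k^\varepsilon$. The laws $\mu_{k-1}^\varepsilon$ and $\mu_k^\varepsilon$ have the same marginal outside $W_{k,N}$.

Attach $\mu_k^\varepsilon$ to each order on the route that comes after exactly $k$ active layers. An order *uses* $(S,i)$ if $S$ is the set of predecessors of $i$. Define $q_i(\cdot\mid x_S)$ as the conditional of the law attached to the first order that uses $(S,i)$. Make all unused rows fair.

We claim that every row used by an order is a conditional of that order's attached law. This holds for the first order. Consider a later layer.

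- If $i$ is swapped, its new predecessor set has never occurred before, because each pair is swapped only once. The claim holds for $i$ by definition.
- If $i$ is not swapped, it keeps its rows. The attached law changes only in an active layer, say the $k$th. In that case $i$ and its predecessors lie outside $W_{k,N}$, where the two marginals agree.

The claim follows by induction. Each order therefore generates its attached law. At every swap, $A$ and $B$ are the pair conditionals of the source and target laws. Nonzero energy can occur only in the $k$th active layer at the endpoints of some $W_{k,r}$.

## B.3 The discounted energy

We compute the limit of $E^\psi$ as $\varepsilon\to0$. A context with two or more ones has source mass tending to zero. At a context with exactly one $1$, both kernels tend to the point mass at $(0,0)$. Only the all-zero contexts remain. Their limiting masses are positive, so their kernels and weights converge to those computed from the $\mu_k$.

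Fix $k,r$, and let $\tau=\tau_{k,r}$ be the $m_{k-1}$-mass of the event that all coordinates outside $W_{k,r}$ are zero. By (21),

$$
\tau\ge r+1+\frac{k(k-1)}{4N}\ge r+\frac{k^2}{4N},\qquad\text{so}\qquad\gamma_k^2\le\frac\tau N.\tag{23}
$$

The $m_k$-mass of the same event is $\tau'=\tau+\gamma_k\beta_r$.

**Local energy.** The source kernel gives probability at least $1/(2\tau)$ to each of $(1,0)$ and $(0,1)$, and at least $1/\tau$ to $(0,0)$. Both kernels vanish at $(1,1)$. For either endpoint $i$,

$$
0\le\frac{m_{k-1}(\mathbf u_i)}\tau-\frac{m_k(\mathbf u_i)}{\tau'}\le\theta,\qquad\text{where}\quad\theta=\frac{\gamma_k}\tau\Big(\frac{\alpha_r}2+\frac{\beta_r}\tau\Big).
$$

The probability of $(0,0)$ thus changes by at most $2\theta$. Using $H^2(A,B)\le\frac12\sum(A-B)^2/A$ on these three outcomes, and then (23), the local energy is at most

$$
4\tau\theta^2\le\frac{2\alpha_r^2}N+\frac{8\beta_r^2}{N\tau^2}.\tag{24}
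$$

**Weight.** The context has source probability $T=\tau/(3N)\le1$ and reference probability $p=(2r+1)/(3N)\le r/N$. Its weight $w=T\psi(\min\{1,p/T\})$ satisfies

$$
w\le\psi(r/N),\qquad w\le\frac{\tau}{3N}.\tag{25}
$$

The second bound holds because $\psi\le1$. For the first, if $p\le T$, then $T\psi(p/T)\le\psi(p)$ because $\psi(t)/t$ is nonincreasing. If $p>T$, then $w=T<p\le\psi(p)$.

**Summation.** Apply the two bounds in (25) to the two terms of (24), respectively:

$$
\lim_{\varepsilon\to0}E^\psi\le2\sum_r\psi(r/N)\alpha_r^2+\frac8{3N^2}\sum_r\beta_r^2\sum_k\frac1{\tau_{k,r}}.
$$

The first term equals $2/N_\psi$. For the second, (23) and comparison with integrals of decreasing functions give

$$
\sum_k\frac1{\tau_{k,r}}\le\int_0^\infty\frac{dv}{r+v^2/(4N)}=\pi\sqrt{\frac Nr},
\qquad
\sum_{r=1}^N\sqrt{\frac Nr}\log^2\frac Nr\le N\int_0^1\frac{\log^2s}{\sqrt s}\,ds=16N.
$$

With (20), we conclude that

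$$
\lim_{\varepsilon\to0}E^\psi\le\frac2{N_\psi}+\frac{128\pi N}{3N_\psi^2}<\frac{137}{N_\psi}.\tag{26}
$$

It remains to compare $N_\psi$ with $D_\psi$. Effective depth is nondecreasing in $D$, and $D\le6N$. Grouping terms in sixes and using that $\psi(t)/t$ is nonincreasing,

$$
D_\psi\le\sum_{r=1}^N\frac1{\psi(r/N)}\sum_{v=6r-5}^{6r}\frac{6r}v\le N_\psi\sum_{v=1}^6\frac6v<15N_\psi.
$$

The inequalities (22) and (26) are strict, and $15\cdot137<2100$. Every sufficiently small $\varepsilon>0$ therefore gives (9). □

# C Three boundary examples

**The constant in (7).** We use the moving-coordinate example of Anonymous (2026) with a rare symbol. Move one bit past $D$ fair bits, one per layer. After $\ell$ of them have been revealed, let it equal one with probability $p(1+\ell\theta)$. Take $\nu=P_0$ and $\psi\equiv1$. As $\theta\downarrow0$,

$$
d_\nu(P_D)^2=\frac{pD^2\theta^2}{1+D\theta},\qquad E_\ell\sim\frac{p\theta^2}{8(1-p)}.
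$$

Hence $d_\nu(P_D)^2/(\sum_\ell\sqrt{E_\ell})^2\to8(1-p)$. Letting $p\downarrow0$ shows that $8$ cannot be reduced.

**An unbounded gain from discounting.** Order a flag bit, a fair bit, and $m$ pairs of bits. The first layer swaps the flag with the fair bit and raises the flag's probability from $\varepsilon/m^2$ to $\varepsilon$. The second layer reverses all $m$ pairs. The bits in each pair are fair, with one exception: the first bit is $\mathrm{Bern}(3/4)$ when the flag is one and its partner has been revealed.

Let $c=H^2(\mathrm{Bern}(1/2),\mathrm{Bern}(3/4))$. Then $E\ge cm\varepsilon$. For $\nu=P_0$ and $\psi(t)=\sqrt t$, the flagged contexts are discounted by $1/m$, so $E^\psi\le\varepsilon+c\varepsilon\le2\varepsilon$. Thus (8) gives $\mathrm{TV}^2\le64\varepsilon$ for every $m$. With $\varepsilon=m^{-1/2}$ and $m\to\infty$, this bound tends to zero while $DE\to\infty$.

**The swapped values cannot come from the reference law.** Take one layer of $m\ge2$ independent pairs. Let the source kernel of each pair give mass $1-\varepsilon$ to $(0,0)$, and let the target kernel give it mass $1-1/m$. As $\varepsilon\to0$, the endpoint distance tends to $1-(1-1/m)^m\ge1/2$. If the values in the score $(\sqrt A-\sqrt B)^2/(A+B)$ are drawn from $P_0$, the sum of the expected scores tends to

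$$
m\,\frac{\big(1-\sqrt{1-1/m}\big)^2}{2-1/m}\le\frac1m.
$$

So no factor depending only on depth can bound $\mathrm{TV}^2$ by that sum.
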